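\documentclass{article}

\usepackage{amsthm, amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\fns}{\mathrm{FNS}}

\title{The Noise Sensitivity and Approximate Dimension of Polynomial Threshold Functions under Log-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

We show that under any log-concave distribution $\mu$ on $\R^n$, all degree-$d$ polynomial threshold functions lie close to a single linear space of small dimension. More precisely, there is a list of
$$
\exp\left((d/\epsilon)^{O(d)}\log^4(2n)\right)
$$
such functions, depending on $\mu$, whose span contains every other one to within $\epsilon$ in $L^2(\mu)$. We assume no smoothness, symmetry or product structure, so $\mu$ may be the uniform distribution on an arbitrary convex body. The proof uses a notion of noise, which we call folding, that is defined for every density and is the usual noise when the density is Gaussian.

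It follows that for fixed $d$ and $\epsilon$, and for each log-concave distribution, these functions can be agnostically learned to error $\mathrm{opt}+\epsilon$ with quasi-polynomially many statistical queries. The learner also runs in quasi-polynomial time if it is given the list as advice. The list does not depend on the labels, but we do not know how to find it efficiently, so the learner is non-uniform.

Kane \cite{Kane} proved asymptotically sharp noise sensitivity bounds for polynomial threshold functions under the Gaussian, and raised the problem of treating other distributions, which lack the rotational symmetry used in his proof. Together with \cite{KKMS,KOS}, his bounds give an agnostic learner, which is now known to run in time $n^{\tilde O(d^2/\epsilon^2)}$ \cite{PSW}. The hypercube case was recently settled in \cite{GL}. For general log-concave distributions, error $\mathrm{opt}+\epsilon$ is known for halfspaces \cite{KKMS} and for functions of a few linear forms \cite{KKM}. The recent results of \cite{KSV,DKM} on polynomial threshold functions under non-Gaussian distributions also concern functions of a few linear forms. Without this restriction, \cite{DKS} obtains error $\mathrm{opt}^{\Omega(1/d)}$. Polynomial approximation under strongly log-concave measures is available for functions with bounded gradient \cite{BK}. We know of no earlier quasi-polynomial bound on the approximate dimension, or on the number of statistical queries needed for error $\mathrm{opt}+\epsilon$, that holds under all log-concave measures, even for $d=2$.

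There are two obstacles to the usual methods. First, $p(X)$ can have such heavy tails that $\sgn(p)$ is not approximable by polynomials in $p$ \cite{BS,STW}. Second, the variance of $p$ gives no dimension-free control of its gradient. On the ball of radius $\sqrt n$, the polynomial $|x|^2$ has bounded variance and a gradient of typical length about $2\sqrt n$. A useful noise must move a point far along the sphere while barely changing its radius, and for a general body we do not know which directions need this care. Folding handles them automatically, because it draws the noise from the distribution itself.

Several of our ingredients have earlier sources. Folding is a localization scheme in the sense of Chen and Eldan \cite{CE}, and we combine it with the Gaussian localization that originates in \cite{Eldan}. Such schemes were applied to learning in \cite{CGMV}. Lowering the degree by passing to conditionally independent copies is modeled on the cube measures of Host and Kra \cite{HK}. The use of the symmetry between two summands is familiar from the study of maximal correlation \cite{DKSh}. Lemma \ref{normlem} is an inequality of the type introduced in \cite{DF}, and we take from \cite{ABS} the principle that expansion of small sets limits the number of large eigenvalues.

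\subsection{Basic Definitions}

A degree-$d$ polynomial threshold function is a function $\sgn(p)$ with $\deg p\leq d$, where $\sgn(0)=1$. A probability measure on $\R^n$ is log-concave if it has a density $e^{-U}$ with $U:\R^n\rightarrow(-\infty,\infty]$ convex. It is $t$-strongly log-concave if $U(x)-t|x|^2/2$ is convex. We write $Z$ for a standard Gaussian vector independent of everything else, and $C$ for an absolute constant that may change between occurrences.

Let $\nu$ be a probability measure with density $\rho$. Its \emph{fold} at $s\in\R^n$ is the probability measure $\nu^s$ with density proportional to
$$
\rho(x)\rho(s-x).
$$
This is the law of one of two independent samples from $\nu$, given that their sum is $s$. It is invariant under the reflection $x\mapsto s-x$. If $\nu$ is $t$-strongly log-concave, then $\nu^s$ is $2t$-strongly log-concave.

To \emph{fold $m$ times}, start with $X\sim\nu_0=\nu$. For $i=1,\ldots,m$, draw a fresh sample $X_i$ from $\nu_{i-1}$ and set
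$$
S_i=X+X_i,\qquad \nu_i=(\nu_{i-1})^{S_i}.
$$
Here fresh means independent of $X$ given $S_1,\ldots,S_{i-1}$. By induction, $\nu_i$ is the law of $X$ given $S_1,\ldots,S_i$. Letting $\tilde X$ be a fresh sample from $\nu_m$, we define
$$
V_m(\nu;f):=\E\,\var_{\nu_m}(f)=\tfrac12\E(f(X)-f(\tilde X))^2.
$$
For boolean $f$ we define the folding noise sensitivity by
$$
\fns_m(f):=\pr(f(X)\neq f(\tilde X)).
$$
When $\nu$ is the standard Gaussian, $X$ and $\tilde X$ are jointly Gaussian with correlation $1-2^{-m}$, so $\fns_m$ is the Gaussian noise sensitivity at rate $2^{-m}$.

We also need to fold at several scales. Suppose that $\mu$ is log-concave and supported in a ball of radius $R$, and fix integers $m\geq1$ and $J\geq2$. For $X\sim\mu$ and $1\leq j\leq J$ let
$$
t_j=\frac{2^{j-1}}{4R^2},\qquad Y_j=X+Z/\sqrt{t_j}.
$$
The law of $X$ given $Y_j=y$ is proportional to $e^{-t_j|x-y|^2/2}d\mu(x)$, and is therefore $t_j$-strongly log-concave. For $j<J$, fold this conditional law $m$ times and let $O_j=(Y_j,S_1,\ldots,S_m)$. Let $O_J=Y_J$. Finally let $O=(j,O_j)$, where $j$ is uniform in $\{1,\ldots,J\}$ and independent of $X$. We define operators on $L^2(\mu)$ by
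$$
P_jf(X)=\E\big[\,\E[f(X)\mid O_j]\;\big|\;X\big],\qquad P=\frac1J\sum_{j=1}^JP_j.
$$
They are self-adjoint and positive semidefinite, and are contractions on every $L^r(\mu)$ with $r\geq1$. Moreover
\begin{equation}\label{energy}
\langle f,(I-P)f\rangle=\E\,\var(f(X)\mid O).
\end{equation}

We use three standard facts.
\begin{itemize}
\item[(A)] If $\nu$ is $t$-strongly log-concave, then $\var_\nu(u)\leq t^{-1}\int|\nabla u|^2d\nu$ for smooth $u$. If $u$ is $1$-Lipschitz and $a>0$, then $\nu(|u-\int u\,d\nu|>a/\sqrt t)\leq2e^{-a^2/2}$. See \cite{BrL,BoL}.
\item[(B)] If $\mu$ is log-concave, $\deg p\leq d$ and $\|p\|_{L^2(\mu)}=1$, then $\mu(|p|\leq\tau)\leq Cd\tau^{1/d}$ for all $\tau>0$ \cite[Theorem 8]{CW}.
\item[(C)] If $\rho$ is a log-concave density on $\R^n$ that is isotropic (mean zero and identity covariance), then $\rho(a)\geq e^{-Cn}\sup\rho$ whenever $|a|\leq1/9$ \cite[Theorem 5.14]{LV}.
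\end{itemize}

\subsection{Statement of Results}

Our main theorem applies equally to functions of several polynomial threshold functions.

\begin{thm}\label{mainthm}
Let $\mu$ be log-concave on $\R^n$, let $d,k\geq1$, and let $0<\epsilon\leq1/2$. Let $\mathcal C$ be any family of $\pm1$-valued functions, each of which is a function of at most $k$ degree-$d$ polynomial threshold functions. Then there are $f_1,\ldots,f_M\in\mathcal C$, depending on $\mu$ and not necessarily distinct, with
$$
M\leq\exp\left((kd/\epsilon)^{Cd}\log^4(2n)\right),
$$
such that for every $f\in\mathcal C$ there is a vector $c\in\R^M$ with $|c|\leq1$ and
$$
\Big\|f-\sum_{i=1}^Mc_if_i\Big\|_{L^2(\mu)}\leq\epsilon.
$$
\end{thm}

\begin{cor}\label{learncor}
In the setting of Theorem \ref{mainthm}, let $(X,y)$ be any random pair with $X\sim\mu$ and $y\in\{-1,1\}$, and let $\mathrm{opt}=\inf_{f\in\mathcal C}\pr(f(X)\neq y)$. Given the list $f_1,\ldots,f_M$, one can find a hypothesis with error at most $\mathrm{opt}+C\epsilon$ using $\mathrm{poly}(M/\epsilon)$ statistical queries of tolerance $\epsilon/\sqrt M$. Given the list, one can also do so with probability $9/10$ using $\mathrm{poly}(M/\epsilon)$ samples, arithmetic operations and evaluations of the $f_i$.
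\end{cor}

These results come from two properties of folding. The first is that polynomials are stable under it. The bound does not depend on the dimension or on the distribution.

\begin{thm}\label{nsthm}
Let $\nu$ be any probability measure on $\R^n$ with a density, and let $p\in L^2(\nu)$ be a polynomial of degree at most $d$. Then
$$
V_m(\nu;p)\leq\kappa(d,m)\var_\nu(p),\qquad\textrm{where}\quad\kappa(d,m):=2^{-m}\sum_{i=0}^{d-1}\binom mi.
$$
If in addition $\nu$ is log-concave and $d\geq1$, then $\fns_m(\sgn(p))\leq Cd\,2^{-m/(4d)}$.
\end{thm}

The second is that few orthogonal functions are stable. In the Gaussian case this is read off from the Hermite expansion, and the following theorem takes the place of that expansion.

\begin{thm}\label{eigthm}
Let $\mu$ be log-concave and supported in a ball of radius $R$, and let $m\geq1$ and $J\geq2$. The spectral subspace of $P$ for the interval $(1-\frac1{16J},1]$ has dimension at most $\exp(Cm2^mJ^2\log J)$.
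\end{thm}

We prove Theorem \ref{nsthm} in Section 2 and Theorem \ref{eigthm} in Section 3. Section 4 deduces Theorem \ref{mainthm} and Corollary \ref{learncor}, and extends them to some heavy-tailed distributions. Section 5 describes what remains open.

\section{Proof of the Folding Noise Sensitivity Bound}

\begin{proof}[Proof of Theorem \ref{nsthm}]
We prove the first inequality by induction on $m$, for all $\nu$ and $d$ at once. If $d=0$ both sides vanish, and if $m=0$ and $d\geq1$ both sides equal $\var_\nu(p)$. So let $m,d\geq1$, and write $S=S_1$. Conditioning on the first fold gives
\begin{equation}\label{firstfold}
V_m(\nu;p)=\E\,V_{m-1}(\nu^S;p).
\end{equation}

Fix $S$ and let $\sigma(x)=S-x$. Consider a run of the folding process started from $\nu^S$. Since $\sigma$ is affine and preserves $\nu^S$, applying it to all the points and measures in this run gives another run with the same law. Hence the quadratic form $V_{m-1}(\nu^S;\cdot)$ is invariant under $f\mapsto f\circ\sigma$. The even and odd parts
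$$
p_\pm(x)=\frac{p(x)\pm p(S-x)}2
$$
are therefore orthogonal with respect to this form, and
\begin{equation}\label{evenodd}
V_{m-1}(\nu^S;p)=V_{m-1}(\nu^S;p_+)+V_{m-1}(\nu^S;p_-).
\end{equation}

The degree-$d$ part of $p(S-x)$ is $(-1)^d$ times that of $p(x)$. Thus $p_-$ has degree at most $d-1$ when $d$ is even, and $p_+$ does when $d$ is odd. The other has degree at most $d$. Furthermore $p_\pm(X)=(p(X)\pm p(X_1))/2$, where $X$ and $X_1$ are independent samples from $\nu$. By the law of total variance,
$$
\E\,\var_{\nu^S}(p_\pm)\leq\var\left(\frac{p(X)\pm p(X_1)}2\right)=\frac{\var_\nu(p)}2.
$$
Applying the inductive hypothesis to the two terms of Equation \ref{evenodd} and using Equation \ref{firstfold}, we get
$$
V_m(\nu;p)\leq\frac{\kappa(d,m-1)+\kappa(d-1,m-1)}2\var_\nu(p).
$$
By Pascal's rule the coefficient on the right is $\kappa(d,m)$, which completes the induction.

For later use we record that
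\begin{equation}\label{kappabound}
\kappa(d,m)\leq2^{-m}\sum_{i=0}^m\binom mi8^{d-i}=8^d(9/16)^m\leq8^d2^{-4m/5}.
\end{equation}

Now let $\nu$ be log-concave. We may assume that $\|p\|_2=1$. If $p(X)$ and $p(\tilde X)$ have different signs, then either $|p(X)|\leq\tau$ or $|p(X)-p(\tilde X)|>\tau$. By (B) and Chebyshev's inequality,
$$
\fns_m(\sgn(p))\leq Cd\tau^{1/d}+2\kappa(d,m)/\tau^2.
$$
Taking $\tau=\kappa(d,m)^{d/(2d+1)}$ gives the bound $Cd\,\kappa(d,m)^{1/(2d+1)}$. By Equation \ref{kappabound} this is at most $Cd\,2^{-m/(4d)}$.
\end{proof}

\section{Proof of the Eigenvalue Bound}

Our plan is to show that if $X$ lies in a set of very small measure, then with noticeable probability it also lies in a set that has small measure given $O$. We start with sets defined by a large deviation of a Lipschitz function.

\begin{lem}\label{liplem}
Let $\nu$ be $1$-strongly log-concave, let $u$ be $1$-Lipschitz, let $a>0$, and put $\beta=2^{m+1}e^{-a^2/2}$. Fold $m$ times starting from $X\sim\nu$. There is a set $T\subset\R^n$, determined by $S_1,\ldots,S_m$, such that $\nu_m(T)\leq\beta$, and such that
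$$
\pr(X\in T\mid X=x)\geq1-\beta
$$
for $\nu$-almost every $x$ with $|u(x)-\int u\,d\nu|\geq4a2^{m/2}$.
\end{lem}

\begin{proof}
Let $\sigma_i(x)=S_i-x$. Define families of $1$-Lipschitz functions by
$$
\mathcal U_0=\{u\},\qquad\mathcal U_i=\mathcal U_{i-1}\cup\{w\circ\sigma_i:w\in\mathcal U_{i-1}\},
$$
and let
$$
e_i(x)=\max_{w\in\mathcal U_i}\Big|w(x)-\int w\,d\nu_i\Big|.
$$
The family $\mathcal U_i$ is determined by $S_1,\ldots,S_i$ and has at most $2^i$ members. Since $\nu_i$ is $2^i$-strongly log-concave, (A) gives
\begin{equation}\label{etail}
\nu_i(e_i>a2^{-i/2})\leq2^{i+1}e^{-a^2/2}.
\end{equation}
We take $T=\{e_m>a2^{-m/2}\}$, so that $\nu_m(T)\leq\beta$.

Let $w\in\mathcal U_{i-1}$. The functions $w$ and $w\circ\sigma_i$ both belong to $\mathcal U_i$, and they have the same mean under $\nu_i$ because $\sigma_i$ preserves $\nu_i$. As $X_i=\sigma_i(X)$, it follows that $|w(X)-w(X_i)|\leq2e_i(X)$. Therefore $e_{i-1}(X)\leq2e_i(X)+e_{i-1}(X_i)$, and by iteration
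\begin{equation}\label{unroll}
e_0(X)\leq2^me_m(X)+\sum_{i=1}^m2^{i-1}e_{i-1}(X_i).
\end{equation}

Given $X$ and $S_1,\ldots,S_{i-1}$, the point $X_i$ has law $\nu_{i-1}$. So by Equation \ref{etail}, even after conditioning on $X=x$, the inequalities $e_{i-1}(X_i)\leq a2^{-(i-1)/2}$ all hold except with probability $\sum_{i=1}^m2^ie^{-a^2/2}\leq\beta$. If they all hold and $X\notin T$, then Equation \ref{unroll} gives
$$
\Big|u(x)-\int u\,d\nu\Big|\leq a2^{m/2}+a\sum_{i=1}^m2^{(i-1)/2}<4a2^{m/2}.
$$
For the points $x$ in the statement this is impossible, which proves the Lemma.
\end{proof}

Gaussian smoothing turns an arbitrary small set into a deviation of this kind.

\begin{cor}\label{scalecor}
Let $0<\beta\leq1/2$ and $s=50(m+2)2^m\log(1/\beta)$. Let $X\sim\nu$, let $t>0$, and let $B\subset\R^n$ be a Borel set. Put $b(x)=\pr(x+Z/\sqrt t\in B)$, and suppose that $\int b\,d\nu\leq e^{-s}$.
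\begin{itemize}
\item[(i)] If the support of $\nu$ has diameter at most $1/\sqrt t$, then $b\leq\beta$ on this support.
\item[(ii)] If $\nu$ is $t$-strongly log-concave and is folded $m$ times, there is a set $T$ determined by $S_1,\ldots,S_m$ such that $\nu_m(T)\leq\beta$, and such that $b(x)\leq\pr(X\in T\mid X=x)+\beta$ for $\nu$-almost every $x$.
\end{itemize}
\end{cor}

\begin{proof}
By rescaling we may assume that $t=1$. If $B$ is Lebesgue null, then $b=0$ and we take $T$ to be empty. Otherwise $b$ is smooth and $0<b<1$. Let
$$
u=\sqrt{2\log(1/b)}.
$$
We recall the standard argument that $u$ is $1$-Lipschitz. We have $\nabla\log b(x)=\E[Z\mid x+Z\in B]$. For a unit vector $v$ and $\lambda>0$, Jensen's inequality gives
$$
\exp(\lambda v\cdot\nabla\log b(x))\leq\E[e^{\lambda v\cdot Z}\mid x+Z\in B]\leq e^{\lambda^2/2}/b(x).
$$
Taking $\lambda=u(x)$ shows that $|\nabla\log b|\leq u$. Since $u\nabla u=-\nabla\log b$, we get $|\nabla u|\leq1$.

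Jensen's inequality also gives $\int u^2d\nu\geq2s$. In case (i), this means that $u\geq\sqrt{2s}$ at some point of the support. Hence $u\geq\sqrt{2s}-1\geq\sqrt{2\log(1/\beta)}$ on the whole support, as required.

In case (ii), define $a>0$ by $\beta=2^{m+1}e^{-a^2/2}$. Then $a^2\leq2(m+2)\log(1/\beta)$, so $s\geq25a^22^m$. By (A) we have $\var_\nu(u)\leq1$, and therefore
$$
\int u\,d\nu\geq\sqrt{2s-1}\geq\sqrt s\geq5a2^{m/2}.
$$
Let $T$ be the set given by Lemma \ref{liplem}. If $b(x)\leq\beta$ there is nothing to prove. If $b(x)>\beta$, then $u(x)\leq a$, so $u(x)$ is at least $4a2^{m/2}$ below its mean. Thus $\pr(X\in T\mid X=x)+\beta\geq1\geq b(x)$.
\end{proof}

For the rest of this section we work in the setting of Theorem \ref{eigthm}, and we put
$$
K=50(m+2)2^m(J+1).
$$

\begin{lem}\label{rarelem}
Let $0<\beta\leq1/(2J)$, and let $A$ be a set with $\mu(A)\leq\beta^K$. There is a set $T\subset\R^n$, determined by $O$, such that $\pr(X\in T\mid O)\leq\beta$ almost surely, and such that
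$$
\pr(X\in T\mid X=x)\geq\frac1{2J}
$$
for $\mu$-almost every $x\in A$.
\end{lem}

\begin{proof}
We may assume that $\mu(A)>0$. Let $s$ be as in Corollary \ref{scalecor}, so that $\mu(A)\leq e^{-(J+1)s}$. Couple the $Y_j$ by setting
$$
Y_{j+1}=\frac{Y_j+W_j}2,\qquad W_j=X+Z_j/\sqrt{t_j},
$$
where the $Z_j$ are new independent standard Gaussians. This gives each pair $(X,Y_j)$ the correct law. Completing the square shows that the law of $X$ given $(Y_j,W_j)$ is its law given $Y_{j+1}$.

Let $\alpha_0=\mu(A)$, and let $\alpha_j=\pr(X\in A\mid Y_j)$ for $j\geq1$. These quantities are positive. For $0\leq j<J$ let $E_j$ be the event that $\alpha_{j+1}>e^s\alpha_j$. If none of these events occurs, then $\alpha_J\leq e^{Js}\mu(A)\leq e^{-s}\leq\beta$. Hence
\begin{equation}\label{somescale}
1\leq\sum_{j=0}^{J-1}\pr(E_j\mid X=x)+\pr(\alpha_J\leq\beta\mid X=x).
\end{equation}
We bound these terms in turn.

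Since $\E\alpha_1=\alpha_0$, Markov's inequality gives $\pr(E_0)\leq e^{-s}$. The event $E_0$ has the form $\{Y_1\in B\}$, and the support of $\mu$ has diameter at most $2R=1/\sqrt{t_1}$. So Corollary \ref{scalecor}(i) gives $\pr(E_0\mid X=x)\leq\beta$.

Next let $1\leq j<J$ and condition on $Y_j$. The event $E_j$ now has the form $\{W_j\in B\}$, where $B$ depends on $Y_j$. Its conditional probability is at most $e^{-s}$, because $\E[\alpha_{j+1}\mid Y_j]=\alpha_j$. Apply Corollary \ref{scalecor}(ii) to the law of $X$ given $Y_j$, and then average over $Y_j$ given $X=x$. We obtain a set $T_j$ determined by $O_j$ with $\pr(X\in T_j\mid O_j)\leq\beta$ and
$$
\pr(E_j\mid X=x)\leq\pr(X\in T_j\mid X=x)+\beta.
$$

Finally, let $T_J=A$ if $\alpha_J\leq\beta$, and let $T_J$ be empty otherwise. Then $\pr(X\in T_J\mid O_J)\leq\beta$. For $x\in A$, the last term of Equation \ref{somescale} equals $\pr(X\in T_J\mid X=x)$.

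Combining these bounds, for almost every $x\in A$ we have
$$
\sum_{j=1}^J\pr(X\in T_j\mid X=x)\geq1-J\beta\geq\frac12.
$$
It remains to set $T=T_j$ when $O=(j,O_j)$.
\end{proof}

We convert this into an inequality between norms.

\begin{lem}\label{normlem}
For every bounded $f$ and every $r\geq2$,
$$
\|Pf\|_{2r}\leq\left(1-\frac1{8J}\right)\|f\|_{2r}+(8J)^{2K}\|f\|_r.
$$
\end{lem}

\begin{proof}
Let $\beta=(8J)^{-2r}$ and $A=\{|Pf|>(8J)^{2K}\|f\|_r\}$. Since $\|Pf\|_r\leq\|f\|_r$, Markov's inequality gives $\mu(A)\leq\beta^K$. Let $T$ be the set from Lemma \ref{rarelem}. Put $F=\E[f(X)\mid O]$, so that $\|F\|_{2r}\leq\|f\|_{2r}$. We write $Pf=g+h$, where
$$
g(x)=\E[F1_{X\notin T}\mid X=x],\qquad h(x)=\E[F1_{X\in T}\mid X=x].
$$

For almost every $x\in A$, the Cauchy--Schwarz inequality gives
$$
|g(x)|\leq\left(1-\frac1{2J}\right)^{1/2}\E[F^2\mid X=x]^{1/2}.
$$
Hence $\|g1_A\|_{2r}\leq(1-\frac1{4J})\|f\|_{2r}$. Since $F$ is a function of $O$,
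$$
\|h\|_{2r}^{2r}\leq\E\big[|F|^{2r}\,\pr(X\in T\mid O)\big]\leq\beta\|f\|_{2r}^{2r},
$$
so $\|h\|_{2r}\leq\|f\|_{2r}/(8J)$. Outside $A$ we have $|Pf|\leq(8J)^{2K}\|f\|_r$. The sum of these three bounds is the one claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eigthm}]
Let $\eta=1/(16J)$. To ensure that all norms are finite, we first work with simple functions. Let $\Pi$ be the conditional expectation with respect to a finite partition of $\R^n$. Let $\mathcal W$ be the span of the eigenvectors of $\Pi P\Pi$ with eigenvalue at least $1-\eta$, and let
$$
H_r=\max\{\|f\|_r:f\in\mathcal W,\ \|f\|_2=1\}<\infty.
$$
Each unit vector $f\in\mathcal W$ equals $\Pi Pg$ for some $g\in\mathcal W$ with $\|g\|_2\leq1/(1-\eta)$. Since $\Pi$ is a contraction on $L^{2r}$, Lemma \ref{normlem} gives
$$
(1-\eta)H_{2r}\leq(1-2\eta)H_{2r}+(8J)^{2K}H_r.
$$
Thus $H_{2r}\leq16J(8J)^{2K}H_r$. Starting from $H_2=1$, we find that
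$$
H_{2^J}\leq H:=\left(16J(8J)^{2K}\right)^J.
$$

Next we use the finest scale to pass to $L^\infty$. Let $\phi_x$ be the density of $Y_J$ given $X=x$. The operator $P_J$ has kernel
$$
q(x,x')=\int\frac{\phi_x(y)\phi_{x'}(y)}{\int\phi_z(y)\,d\mu(z)}\,dy
$$
with respect to $\mu$. By Jensen's inequality and a Gaussian integration, for $x$ and $x'$ in the support of $\mu$,
$$
q(x,x')\leq\iint\frac{\phi_x(y)\phi_{x'}(y)}{\phi_z(y)}\,dy\,d\mu(z)=\int e^{t_J(x-z)\cdot(x'-z)}d\mu(z)\leq e^{2^{J-1}}.
$$
Take $r=2^J$. As $q(x,\cdot)$ is a probability density with respect to $\mu$, we have $|P_Jf(x)|^r\leq e^{r/2}\|f\|_r^r$. Hence $|P_Jf(x)|\leq2H\|f\|_2$ for every $f\in\mathcal W$ and every $x$ in the support. If $w_1,\ldots,w_N$ is an orthonormal basis of $\mathcal W$, this says that
\begin{equation}\label{pointwise}
\sum_{i=1}^N(P_Jw_i(x))^2\leq4H^2.
\end{equation}
On the other hand, each $I-P_j$ is positive semidefinite, so
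$$
\langle w_i,(I-P_J)w_i\rangle\leq J\langle w_i,(I-P)w_i\rangle\leq J\eta=\frac1{16}.
$$
Therefore $\|P_Jw_i\|_2\geq15/16$. Integrating Equation \ref{pointwise} gives $N\leq5H^2$.

Finally, take any finite-dimensional subspace of the spectral subspace in the Theorem. On its unit sphere $\langle f,Pf\rangle$ has minimum greater than $1-\eta$. Approximating a basis closely enough by simple functions gives a space of the same dimension with the same property, and this space lies in the range of some $\Pi$. By the min-max principle its dimension is at most that of the corresponding $\mathcal W$. So the spectral subspace has dimension at most $5H^2\leq\exp(Cm2^mJ^2\log J)$.
\end{proof}

\section{Proof of the Approximation and Learning Bounds}

We do not fold at the finest scale, so there we need a bound on the gradient of a polynomial. A bound that is polynomial in $n$ suffices, because $t_J$ grows exponentially with $J$.

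\begin{lem}\label{gradlem}
Let $\mu$ be an isotropic log-concave measure on $\R^n$ conditioned on a ball of radius at least $1$ about the origin. If $\deg p\leq d$, then
$$
\int|\nabla p|^2d\mu\leq Cn^3d^4\var_\mu(p).
$$
\end{lem}

\begin{proof}
We may assume that $p$ has mean zero. Let $\rho$ be the density of $\mu$, let $X\sim\mu$, and let $|a|\leq1/9$. Conditioning on the ball preserves the inequality in (C), so $\rho(a)\geq e^{-Cn}\sup\rho$. For $0\leq\lambda\leq1/(2n)$, log-concavity gives
$$
\rho((1-\lambda)x+\lambda a)\geq\rho(x)^{1-\lambda}\rho(a)^\lambda\geq e^{-C}\rho(x).
$$
Since $(1-\lambda)^{-n}\leq2$, the density of $(1-\lambda)X+\lambda a$ is at most $C\rho$. Hence
$$
\|p((1-\lambda)X+\lambda a)\|_2\leq C\|p\|_2.
$$
The expression inside the norm on the left is a polynomial in $\lambda$ of degree at most $d$, with values in $L^2(\mu)$. Markov's inequality for polynomials says that on an interval of length $\ell$, a real polynomial $Q$ of degree at most $d$ satisfies $\max|Q'|\leq(2d^2/\ell)\max|Q|$. Applying this to inner products with unit vectors, and evaluating at $\lambda=0$, gives
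$$
\|\nabla p(X)\cdot(a-X)\|_2\leq Cnd^2\|p\|_2.
$$
Taking $a$ to be $\pm1/9$ times the $i$th coordinate vector and subtracting, we get $\|\partial_ip\|_2\leq Cnd^2\|p\|_2$. The Lemma follows by squaring and summing over $i$.
\end{proof}

We can now combine Theorems \ref{nsthm} and \ref{eigthm}.

\begin{lem}\label{spacelem}
Let $\mu$ be log-concave on $\R^n$, let $d\geq1$, and let $0<\delta\leq1/2$. There is a subspace $\mathcal V\subset L^2(\mu)$ with
$$
\log\dim\mathcal V\leq C^d\delta^{-4}\log^4(2n)
$$
that has the following property. Whenever $p_1,\ldots,p_k$ have degree at most $d$, $\sum_i\var_\mu(p_i)\leq1$, and $F:\R^k\rightarrow[-1,1]$ is $1$-Lipschitz, the function $f=F(p_1,\ldots,p_k)$ is within $\delta$ of $\mathcal V$.
\end{lem}

\begin{proof}
The statement is invariant under invertible affine maps, so we may take $\mu$ to be isotropic. Let $R=2\sqrt n/\delta$, and let $\mu'$ be $\mu$ conditioned on $|x|\leq R$. Then $\mu(|x|>R)\leq\delta^2/4$, and $\var_{\mu'}(p_i)\leq2\var_\mu(p_i)$. We consider the operator $P$ of $\mu'$, with $m$ and $J$ to be chosen.

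Let $X\sim\mu'$ and $\deg p\leq d$. For $j<J$, Theorem \ref{nsthm} applied to the law of $X$ given $Y_j$ shows that
$$
\E\,\var(p(X)\mid O_j)\leq\kappa(d,m)\,\E\,\var(p(X)\mid Y_j)\leq\kappa(d,m)\var_{\mu'}(p).
$$
For $j=J$, (A) and Lemma \ref{gradlem} show that
$$
\E\,\var(p(X)\mid O_J)\leq\frac1{t_J}\int|\nabla p|^2d\mu'\leq\frac{Cn^4d^4}{\delta^22^J}\var_{\mu'}(p).
$$
Choose $J=\lceil C_1\log(2nd/\delta)\rceil$, with $C_1$ an absolute constant large enough that the last coefficient is at most $\delta^2/(64J)$. Let $m$ be the least integer with $8^d2^{-4m/5}\leq\delta^2/(64J)$. By Equation \ref{kappabound}, $\kappa(d,m)$ is then at most $\delta^2/(64J)$ as well.

A variance is half the expected squared difference of two independent copies. Since $F$ is $1$-Lipschitz, Equation \ref{energy} therefore gives
$$
\langle f,(I-P)f\rangle\leq\sum_i\E\,\var(p_i(X)\mid O)\leq\frac{\delta^2}{32J}.
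$$
Let $\mathcal V$ be the spectral subspace of Theorem \ref{eigthm}. On its orthogonal complement $I-P$ is at least $1/(16J)$, so the squared distance from $f$ to $\mathcal V$ in $L^2(\mu')$ is at most $\delta^2/2$. Extend the functions in $\mathcal V$ by zero outside the ball. As $|f|\leq1$, the squared distance in $L^2(\mu)$ is at most $\delta^2/2+\delta^2/4<\delta^2$.

By the choice of $m$, we have $m2^m\leq C2^{6m/5}\leq C(8^dJ/\delta^2)^{3/2}$. So Theorem \ref{eigthm} gives
$$
\log\dim\mathcal V\leq C^d\delta^{-3}J^4\leq C^d\delta^{-4}\log^4(2n).
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Write $f\in\mathcal C$ as $G(\sgn(p_1),\ldots,\sgn(p_k))$ with $\|p_i\|_2=1$. Extend $G$ multilinearly to $[-1,1]^k$, where it is bounded by $1$ and is $\sqrt k$-Lipschitz. Let $\psi(z)=\max(-1,\min(1,z))$, and put
$$
g=G(\psi(p_1/\tau),\ldots,\psi(p_k/\tau)),\qquad\tau=\left(\frac{\epsilon^2}{C_2kd}\right)^d.
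$$
The functions $f$ and $g$ agree unless some $|p_i|$ is less than $\tau$. By (B), we have $\|f-g\|_2\leq\epsilon/4$ if the absolute constant $C_2$ is large enough.

The function $(\tau/k)g$ is bounded by $1$ and is a $1$-Lipschitz function of the polynomials $p_i/\sqrt k$, whose variances sum to at most $1$. Apply Lemma \ref{spacelem} with $\delta=\epsilon\tau/(4k)$. We find that every $f\in\mathcal C$ is within $\epsilon/2$ of a single space $\mathcal V$ of dimension
$$
N\leq\exp\left((kd/\epsilon)^{Cd}\log^4(2n)\right).
$$

It remains to replace $\mathcal V$ by the span of members of $\mathcal C$, which we do by a standard greedy argument. Given $f_1,\ldots,f_M$, let $\Sigma_M=\sum_{i=1}^Mf_i\otimes f_i$, an operator of finite rank on $L^2(\mu)$. Minimizing a quadratic gives
\begin{equation}\label{ridge}
\langle f,(I+\Sigma_M)^{-1}f\rangle=\min_{c\in\R^M}\left(\Big\|f-\sum_ic_if_i\Big\|_2^2+|c|^2\right).
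\end{equation}
Start with the empty list. As long as this quantity exceeds $\epsilon^2$ for some $f\in\mathcal C$, append such an $f$. Doing so multiplies $\det(I+\Sigma_M)$ by $1+\langle f,(I+\Sigma_M)^{-1}f\rangle$. Thus after $M$ steps,
$$
\log\det(I+\Sigma_M)\geq M\log(1+\epsilon^2)\geq M\epsilon^2/2.
$$
The eigenvalues of $\Sigma_M$ sum to $M$. Those other than the $N$ largest sum to at most $\sum_i\mathrm{dist}(f_i,\mathcal V)^2\leq M\epsilon^2/4$. By concavity of the logarithm,
$$
\log\det(I+\Sigma_M)\leq N\log(1+M/N)+M\epsilon^2/4\leq\sqrt{MN}+M\epsilon^2/4.
$$
So the process stops with $M\leq16N/\epsilon^4$. At that point the minimum in Equation \ref{ridge} is at most $\epsilon^2$ for every $f\in\mathcal C$, which proves the Theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{learncor}]
We use the $L^1$ regression method of \cite{KKMS}, with the $f_i$ in place of monomials. Let $h_c=\sum_ic_if_i$ and $L(c)=\E|h_c(X)-y|$. This is a convex function of $c$, and by Theorem \ref{mainthm} its minimum on the unit ball is at most $2\,\mathrm{opt}+\epsilon$.

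The vector with coordinates $\E[\sgn(h_c(X)-y)f_i(X)]$ is a subgradient of $L$ of length at most $\sqrt M$. It is determined to within Euclidean distance $\epsilon$ by $M$ statistical queries of tolerance $\epsilon/\sqrt M$. Hence $O(M/\epsilon^2)$ steps of projected subgradient descent produce a $c$ with $L(c)\leq2\,\mathrm{opt}+C\epsilon$.

For $\theta\in(-1,1)$, the hypothesis $\sgn(h_c-\theta)$ errs only when $\theta$ lies between $h_c(X)$ and $y$. Its average error over a grid of thresholds with spacing $\epsilon$ is therefore at most $L(c)/2+C\epsilon$. We estimate the error of each threshold and return the best one. For the second statement, we answer each query by averaging over $\mathrm{poly}(M/\epsilon)$ new samples.
\end{proof}

Because the class of polynomial threshold functions is closed under changes of variables, the same results hold for some distributions that are far from log-concave.

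\begin{cor}\label{imagecor}
Let $W$ be a log-concave random vector in $\R^{n'}$. Let $q_0,\ldots,q_n$ be polynomials of degree at most $\ell$, where $\ell\geq1$ and $q_0(W)>0$ almost surely. Then Theorem \ref{mainthm} and Corollary \ref{learncor} hold for the law of $(q_1(W),\ldots,q_n(W))/q_0(W)$, with $n$ replaced by $n'$ and $d$ by $\ell d$ in the bound on $M$. In particular they hold, with $n$ replaced by $n+1$, for every probability density $U^{-b}$ on $\R^n$ with $U$ positive and convex and $b\geq n+1$.
\end{cor}

\begin{proof}
If $\deg p\leq d$, then $q_0^d\,p(q_1/q_0,\ldots,q_n/q_0)$ is a polynomial of degree at most $\ell d$. So we may apply Theorem \ref{mainthm} to the pullbacks of the members of $\mathcal C$. The proof of Corollary \ref{learncor} uses only the conclusion of that Theorem.

For the last statement, let $(z,t)$ have density proportional to $t^{b-n-1}e^{-tU(z/t)}$ on $\R^n\times(0,\infty)$. This is log-concave, since $tU(z/t)$ is convex. The density of $z/t$ is proportional to $\int_0^\infty t^{b-1}e^{-tU(x)}dt=\Gamma(b)U(x)^{-b}$.
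\end{proof}

This includes the multivariate Cauchy distribution, under which even the coordinate functions are not integrable.

\section{Conclusion}

Folding supplies a substitute for the symmetry of the Gaussian. Every fold of a density is symmetric under a reflection, and this alone makes polynomials stable, while log-concavity limits the number of stable functions. For fixed degree and accuracy, the result is a quasi-polynomial bound on the approximate dimension under every log-concave measure.

Three questions remain. The first is whether the bound can be improved to $n^{C(d,\epsilon)}$, as it can for the Gaussian. Our argument loses powers of $\log n$ because it uses about $\log n$ scales. The second is whether the list in Theorem \ref{mainthm} can be replaced by the monomials of low degree. This would remove the advice from Corollary \ref{learncor}, but our proof only counts the stable functions and does not identify them. The third is whether the logarithm of the dimension can be made polynomial in $d/\epsilon$ and $\log n$.

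\end{document}
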